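# Transformers as Tamper-Resistant Random Number Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Transformer can run a stochastic algorithm by taking random numbers from the examples in its prompt. Whoever edits the prompt may then control those numbers. We ask how many nearly uniform bits survive when an attacker reads all $N$ i.i.d. examples and replaces any $k$ of them. For a fixed small error, and for distributions under which repeated examples are unlikely, the answer is $\Theta(N/k^2)$ up to an additive constant. Our main result is that a Transformer of polynomial size and depth $O(\log N)$ attains this number up to one logarithmic factor, without knowing the distribution.

The construction rests on a randomized rounding of $\mathbb R^M$ to $\mathbb Z^M$. It moves each coordinate by at most $2$, runs in time $\mathrm{poly}(M,1/\beta)$, and fails or separates two given points with probability $O(\|x-y\|_2)+\beta$. Up to constants and the additive $\beta$, this is the guarantee of the "spherical cubes" of Kindler, O'Donnell, Rao and Wigderson, for which no polynomial-time algorithm was known to us.

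## 1. Introduction

Transformers can execute learning algorithms in context (Bai et al., 2023). Hataya and Imaizumi (2024) extended this to stochastic optimizers by treating the prompt as a source of randomness. Their random number is essentially the rank of one example among the others, so replacing that example controls it. They also note that the number changes with the order of the prompt. This raises the question of how much of a prompt's randomness is stable under editing.

For one bit, the threshold is known to be about $\sqrt N$ edits: majority tolerates that many, and concentration of measure rules out more (Ben-Or & Linial, 1985; Goldwasser et al., 2015). Multi-bit extractors usually assume that the corrupted positions are fixed before the data are drawn (Kamp & Zuckerman, 2007; Chattopadhyay et al., 2024), or that the noise is random (Bogdanov & Mossel, 2011). Our attacker chooses the positions after reading everything.

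We show that the capacity is of order $N/k^2$ for fixed error and rare repetitions (Theorem 2). The real difficulty is efficiency. The direct construction searches exponentially many codewords, while rounding many averages separately supports only about $\sqrt N/k$ bits, the square root of the capacity. Theorem 3 closes this gap up to a logarithm with a polynomial-size Transformer.

The same obstacle is known in geometry. Spherical cubes round all coordinates jointly with dimension-free stability, but take exponential time (Kindler et al., 2008). Hopkins et al. (2024) identified efficient tilings of this kind as the missing ingredient for efficient, sample-optimal replicable estimation. Theorem 4 gives a polynomial-time rounding with this stability, up to an inverse-polynomial additive error.

## 2. Preliminary

### Notation

$C$ and $c$ are positive absolute constants. $\mathrm{TV}$ is total variation distance, and $U_m$ is uniform on $\{0,1\}^m$. The $k$-ball around a sequence consists of the sequences that differ from it in at most $k$ positions, where $k\ge1$.

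### 2.1. Transformer

We use the architecture of Bai et al. (2023) and Hataya and Imaizumi (2024). With $\sigma$ the ReLU function, a layer applies

$$X\mapsto X+\frac1{N+1}\sum_j V_jX\,\sigma\big((Q_jX)^\top K_jX\big),\qquad\text{then}\qquad X\mapsto X+W_2\,\sigma(W_1X).$$

Each of the $N+1$ columns of $X$ holds an example or the test point, a constant $1$, a one-hot position, and zero padding. The output is read from the last column.

### 2.2. In-context Learning under Tampering

The dataset is $\mathcal D=(z_1,\dots,z_N)\sim P^N$, where $z_i\in\{0,1\}^d$ encodes an input and its label. Its empirical distribution is $\hat P$. An *attack* is any map $\mathcal A$ sending each dataset into its $k$-ball.

**Definition 1.** A map $F$ from datasets to $\{0,1\}^m$ is *$(k,\varepsilon)$-robust* for $P$ if $\mathrm{TV}(F(\mathcal A(\mathcal D)),U_m)\le\varepsilon$ for every attack. It is *$(k,\varepsilon)$-stable* for $P$ if, with $U_m$ independent of $\mathcal D$,

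$$\Pr[F\text{ is not constant on the }k\text{-ball around }\mathcal D]+\mathrm{TV}\big((F(\mathcal D),\hat P),(U_m,\hat P)\big)\le\varepsilon .$$

Stability implies robustness. It also makes the bits nearly independent of the empirical distribution, as a seed for a stochastic optimizer should be.

### 2.3. Noise-resistant Rounding

The following result, which builds on Raz (2008), is our point of comparison. We do not use it in the proofs.

**Theorem 1** (Kindler et al., 2008). *There is a random map $R:\mathbb R^M\to\mathbb Z^M$ with $\|R(x)-x\|_\infty=O(1)$ and $\Pr[R(x)\ne R(y)]=O(\|x-y\|_2)$ for all $x,y$.*

Evaluating this map takes time exponential in $M$. Rounding each coordinate with a random shift is fast, but gives $\|x-y\|_1$ in place of $\|x-y\|_2$.

## 3. In-context Random Number Generation

Let $0<\varepsilon\le1/10$ and $K=\varepsilon^2N/k^2$. Call $P$ *diffuse* if $\sum_zP(z)^2\le\varepsilon/(4N)$.

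### 3.1. How Many Bits Survive

**Theorem 2** (Capacity).

1. *For every $P$, a $(k,1/10)$-robust map has $m\le 24N/k^2+3$ output bits.*
2. *If $1\le m\le cK-2\log_2(1/\varepsilon)-C$, a single map with $m$ output bits is $(k,\varepsilon)$-stable for all diffuse $P$.*

For uniform bits, a bound of the first kind also follows from the isoperimetric inequality of Harper (1966). Part 1 has no dependence on the alphabet, so longer examples do not help. Part 2 applies correlated sampling to a private mechanism, in the spirit of Bun et al. (2023), and searches $2^{\Theta(K)}$ candidates.

### 3.2. Generating Them Efficiently

**Theorem 3** (Tamper-resistant Transformer). *Suppose that*

$$1\le m\le \frac{cK}{\log(2+K)}-2\log_2(1/\varepsilon)-C .$$

*There is a deterministic Transformer with $m$ output bits that is $(k,\varepsilon)$-stable for all diffuse $P$. It has $O(\log N)$ layers and one head per layer. Its width and its integer weights are bounded by $\mathrm{poly}(N,d)$.*

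**Remark 1.** If only $\sum_zP(z)^2\le1/2$ is known, treat $\lceil\log_2(4N/\varepsilon)\rceil$ consecutive examples as one. Theorem 3 and part 2 of Theorem 2 then apply with $N$ divided by this factor.

## 4. Stable Rounding for Stochastic Optimizers

The next theorem covers both a fixed perturbation and a worst-case perturbation from any symmetric convex set. The symbol $\bot$ denotes failure.

**Theorem 4** (Stable Rounding in Polynomial Time). *Let $M\ge2$ be a power of two and $0<\beta\le1/2$. There are a random map $R:\mathbb R^M\to\mathbb Z^M\cup\{\bot\}$ and a random vector $g\in\mathbb R^M$ with the following properties.*

1. *Whenever $R(x)\neq\bot$, we have $\|R(x)-x\|_\infty\le2$ and $R(x+z)=R(x)+z$ for all $z\in\mathbb Z^M$.*
2. *The law of $g$ is invariant under sign changes of its coordinates, and $\mathbb Eg_i^2\le121$.*
3. *For every $x$ and every compact convex $\Delta=-\Delta$,*
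$$\Pr[R\text{ equals one lattice point on all of }x+\Delta]\ \ge\ 1-8\,w(\Delta)-\beta,\qquad w(\Delta):=\mathbb E\max_{\delta\in\Delta}\langle g,\delta\rangle .$$
4. *$R$ can be sampled and evaluated in time polynomial in $M$, $1/\beta$ and the input length. Each realization is a threshold circuit of polynomial size and depth $O(\log M)$.*

Other dimensions are handled by padding. Taking $\Delta$ to be a segment or a Euclidean ball, and using $\mathbb E\langle g,\delta\rangle^2\le121\|\delta\|_2^2$, gives the following.

**Corollary 1.** *We have $R(x)=R(y)\ne\bot$ with probability at least $1-88\|x-y\|_2-\beta$. The map $R$ equals one lattice point on the ball of radius $r$ around $x$ with probability at least $1-88r\sqrt M-\beta$.*

Averaging the first bound over a random point shows that $R$ removes the run-to-run variation of an optimizer.

**Corollary 2.** *Let $\theta^\star\in\mathbb R^M$ be fixed. Let $\theta$ be independent of $R$, with $\mathbb E\|\theta-\theta^\star\|_2\le\varsigma$. For any $\alpha>0$, with probability at least $1-88\varsigma/\alpha-\beta$, the output $\alpha R(\theta/\alpha)$ equals $\alpha R(\theta^\star/\alpha)$ and lies within $2\alpha$ of $\theta^\star$ in $\ell_\infty$.*

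For example, consider projected SGD with steps $1/(\mu t)$ on a $\mu$-strongly convex objective whose stochastic gradients have second moment at most $G^2$. It satisfies $\mathbb E\|\theta_N-\theta^\star\|_2^2\le4G^2/(\mu^2N)$ (Rakhlin et al., 2012). So with $N=O(G^2/(\mu\alpha\varrho)^2)$ and $\beta=\varrho/4$, two independent runs that share $R$ return identical parameters with probability $1-\varrho$.

Likewise, a mean with covariance at most $I_M$ can be estimated replicably, in the sense of Impagliazzo et al. (2022), in polynomial time. To reach $\ell_\infty$ error $2\alpha$ with failure and disagreement probability $\varrho$, it suffices to take $O(M/(\alpha\varrho)^2)$ samples. The coordinatewise bound requires a further factor $M$ in both examples.

## 5. Proof Outline

**Proof outline of Theorem 4.** Kindler et al. draw random shifts of the lattice, weight them by a product of squared cosines, and select one by correlated sampling. Only an exponentially small fraction of shifts has useful weight.

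We instead assemble shifts along a binary tree of coordinates. Each node pairs the candidates of its two children and discards all but polynomially many pairs. The discarding is gradual: a candidate's weight falls to zero before it disappears. Each level then multiplies the mean squared sensitivity of the log-weight by only $1+1/\log_2M$. The weight is also log-concave, jointly in the input and in the random numbers used for discarding. This turns an average gradient bound into a bound over all of $x+\Delta$.

Merging and filtering lists along a tree appears in Wagner (2002) and Lindsten et al. (2017). Unbiased random thresholds appear in Duffield et al. (2007). The final selection is standard correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2007). The new ingredient is the log-concave discarding rule and its stability analysis.

**Proof outline of Theorem 2.** For part 1, we erase the output with a probability that rises slowly near the decision boundaries. Each example then carries only $O(1/k^2)$ information about what remains. For part 2, we compare examples in pairs to obtain fair signs (von Neumann, 1951), and apply correlated sampling to their block sums.

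**Proof outline of Theorem 3.** We apply a Hadamard transform to the block sums, round with Theorem 4, and hash. The transform spreads every edit over all coordinates, at the cost of the logarithm.

## 6. Conclusion and Discussion

For fixed error and diffuse distributions, a prompt holds order $N/k^2$ random bits that $k$ edits cannot steer. A Transformer of logarithmic depth can recover that many up to a logarithmic factor. We do not know whether the logarithm can be removed in polynomial time, and our bounds do not match in their dependence on $\varepsilon$.

The result concerns representation. The weights are shown to exist, most of the computation takes place in the feed-forward blocks, and we make no claim about training. Stability also protects only the seed: an attacker who predicts a minibatch can still corrupt the examples in it.

## A. Two Lemmas

**Lemma 1** (Exponential race). *Let $E_a$ be finitely many independent $\mathrm{Exp}(1)$ variables, and let $0\le W_a^-\le W_a^+$ with $\sum_aW_a^+>0$. With probability at least $\sum_aW_a^-/\sum_aW_a^+$, some $a$ with $W_a^->0$ satisfies $W_a^-/E_a>W_b^+/E_b$ for all $b\ne a$.*

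*Proof.* These events are disjoint, and the one for $a$ has probability $W_a^-/(W_a^-+\sum_{b\ne a}W_b^+)$. ∎

For a convex body $\Gamma=-\Gamma$, write $\|\nu\|_\Gamma=\max_{\tau\in\Gamma}\langle\nu,\tau\rangle$.

**Lemma 2** (Envelopes). *Let $\psi$ be a $C^1$ log-concave probability density with $\|\nabla\psi\|_2\le A\sqrt\psi$ for some $A<\infty$. Put $\kappa=\int\|\nabla\psi\|_\Gamma$. Then*

$$\int\max_{\tau\in\Gamma}\psi(t+\tau)\,dt\le e^\kappa,\qquad \int\min_{\tau\in\Gamma}\psi(t+\tau)\,dt\ge2-e^\kappa .$$

*Proof.* The function $(t,r)\mapsto\max_{\tau\in r\Gamma}\psi(t+\tau)$ is log-concave for $r\ge0$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so its integral $\Phi(r)$ over $t$ is log-concave. A log-concave density decays exponentially, hence so does $\nabla\psi$. Dominated convergence gives $\Phi'(0+)=\kappa$. Since $\Phi(0)=1$, we get $\Phi(1)\le e^\kappa$.

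For the second bound, write $B\ominus\Gamma=\{t:t+\Gamma\subset B\}$. We claim that every bounded convex set $B$ with interior satisfies

$$\mathrm{vol}(B)-\mathrm{vol}(B\ominus\Gamma)\le\mathrm{vol}(B+\Gamma)-\mathrm{vol}(B).\tag{1}$$

First let $B$ be a polytope with facets $B_j$ and outer unit normals $\nu_j$. Choose $\tau_j\in\Gamma$ attaining $\|\nu_j\|_\Gamma$. For $t\in B\setminus(B\ominus\Gamma)$, take the largest $r<1$ with $t+r\Gamma\subset B$. Some facet inequality is tight, so $t+r\tau_j\in B_j$ for some $j$. The prisms $B_j-[0,1]\tau_j$ therefore cover $B\setminus(B\ominus\Gamma)$.

Their volumes sum to $\sum_j|B_j|\,\|\nu_j\|_\Gamma$. This is the linear coefficient of Minkowski's polynomial $r\mapsto\mathrm{vol}(B+r\Gamma)$, whose coefficients are nonnegative (Schneider, 2014, Section 5.1). This proves (1) for polytopes. Approximation from inside proves it in general.

Apply (1) to $B=\{\psi>y\}$ and integrate over $y>0$. The result is $1-\int\min\psi\le\int\max\psi-1\le e^\kappa-1$. ∎

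## B. Proof of Theorem 4

Set

$$L=\log_2M,\qquad \Lambda=9\sqrt L,\qquad B=e^\Lambda,\qquad s=\lceil80MB^2/\beta\rceil,\qquad s'=\lceil80Ms/\beta\rceil .$$

Let $\eta$ be the largest power of two not exceeding $\beta/(1000M)$. Since $B=O(M)$, the numbers $s$, $s'$ and $1/\eta$ are polynomial in $M/\beta$.

**Step 1: Two score functions.** Let $h_0(u)=2\cos^2(\pi u)$ for $|u|<1/2$, and zero elsewhere. Put $f_0=\ln h_0$. This function is concave, and $\int h_0\,(f_0')^2=4\pi^2$.

The function $q(u)=e^u\sin^2(\pi u/\Lambda)$ is log-concave on $(0,\Lambda)$. Its maximizer $u_*$ satisfies $\tan(\pi u_*/\Lambda)=-2\pi/\Lambda$. For $u>0$ define

$$f(u)=\ln\frac{q(\min\{u,u_*\})}{Z},\qquad h(u)=e^{f(u)-u},$$

where $Z$ makes $h$ a probability density. For $u\le0$ put $f=-\infty$ and $h=0$.

The function $f$ is concave and nondecreasing, and it is $C^1$ on $(0,\infty)$. Moreover $Z\ge\int_0^\Lambda\sin^2(\pi u/\Lambda)\,du=\Lambda/2$. In particular $f\le\Lambda$, and also $f_0\le\Lambda$. Splitting the integral at $u_*$ gives

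$$\int\frac{(h')^2}{h}\le\frac1Z\Big(\frac{2\pi^2}{\Lambda}+\frac{4\pi^2}{\Lambda^2}\Big)\le\frac{8\pi^2}{\Lambda^2}\le\frac1L .$$

Because $f'=1+h'/h$ and $\int h'=0$, it follows that

$$\int hf'=1,\qquad\int h\,(f')^2\le1+1/L.\tag{2}$$

**Step 2: A log-concave density on a tree.** Take the complete binary tree whose leaves are the $M$ coordinates. Given a real *mark* $t_v$ at every node, define

$$\begin{aligned}&u_i=t_i, &&S_i=f_0(u_i)&&\text{at a leaf }i,\\ &u_v=S_{v'}+S_{v''}+t_v, &&S_v=f(u_v)&&\text{at a node }v\text{ with children }v',v''.\end{aligned}$$

By induction, each $S_v$ is a concave function of the marks with values in $[-\infty,\Lambda]$. On the marks of the subtree of $v$, define the log-concave function

$$\psi_v(t)=\exp\Big(S_v(t)-\sum_{y\text{ internal}}t_y\Big)=\prod_{i\text{ leaf}}h_0(u_i)\prod_{y\text{ internal}}h(u_y).\tag{3}$$

The second equality follows by substituting $t_y=u_y-S_{y'}-S_{y''}$. The change of variables $t\mapsto u$ is triangular with unit Jacobian. Hence $\psi_v$ is a probability density, and under it the $u$'s are independent with densities $h_0$ and $h$.

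By the chain rule, the partial derivatives of $\ln\psi_v$ are

$$g_i^{(v)}=f_0'(u_i)\prod_{y\text{ above }i}f'(u_y)\ \text{ at a leaf }i,\qquad \prod_{y\text{ at or above }e}f'(u_y)-1\ \text{ at an internal node }e.\tag{4}$$

The products stop at $v$. Both $|f_0'|\sqrt{h_0}$ and $|f'|\sqrt h$ are bounded, so $\|\nabla\psi_v\|_2\le A\sqrt{\psi_v}$ on the support, for a finite $A$. At a boundary point of the support, the factor in (3) belonging to a lowest node with $S=-\infty$ tends to zero. Thus $\psi_v$ is $C^1$ everywhere, and Lemma 2 applies to it.

Let $g=g^{(\mathrm{root})}$, with the marks drawn from $\psi_{\mathrm{root}}$. The factors $f_0'(u_i)$ are independent and symmetric. By (2), every derivative in (4) has second moment at most $4\pi^2e<121$. This proves property 2.

Fix $x$ and $\Delta$. We may assume $w(\Delta)<1/8$. Let $\Gamma$ be the set of mark perturbations obtained by placing some $\delta\in\Delta$ on the leaves and then adding a number in $[-\eta,\eta]$ at every node. For a subtree, use the projection of $\Gamma$.

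Conditionally on the $u$'s in the subtree of $v$, the mean of $g$ is $g^{(v)}$ padded with zeros, by (2). Jensen's inequality therefore gives, for every $v$,

$$\int\|\nabla\psi_v\|_\Gamma\le\kappa:=w(\Delta)+22M\eta.\tag{5}$$

Put $\vartheta=\kappa+M\eta$, and note that $\vartheta\le1$.

**Step 3: Random candidates.** A *name* at $v$ assigns an index $j_i\in\{1,\dots,s\}$ to each leaf $i$ below $v$. A *candidate* at $v$ is a name together with an integer $z_i$ for each such leaf. Draw the following variables independently:

- a shift $\phi_{i,j}$, uniform on $[0,1)$, for each leaf $i$ and index $j$;
- a variable $T_{v,\mathbf j}\sim\mathrm{Exp}(1)$ for each internal node $v$ and each name $\mathbf j$ at $v$;
- a variable $E_{\mathbf j}\sim\mathrm{Exp}(1)$ for each name at the root.

Step 6 reduces this to polynomially many variables. A candidate $a$ has the marks

$$t^a_i=x_i-\phi_{i,j_i}-z_i,\qquad t^a_y=T_{y,\mathbf j|_y}-\ln s,$$

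where $\mathbf j|_y$ is its name restricted to the leaves below $y$. For a candidate at $v$, define

$$W_a=\frac{e^{S_v(t^a)}}s,\qquad W_a^+=\frac{e^{\eta}}s\max_{\tau\in\Gamma}e^{S_v(t^a+\tau)},\qquad W_a^-=\frac{e^{-\eta}}s\min_{\tau\in\Gamma}e^{S_v(t^a+\tau)}.$$

Let $X_v$, $X_v^+$ and $X_v^-$ be their sums over all candidates at $v$.

Summed over $j_i$ and $z_i$, a leaf mark has intensity $s\,dt$. An internal mark has density $e^{-t}/s$ on $[-\ln s,\infty)$. A subtree has one more leaf than internal nodes. Hence

$$\mathbb E\sum_aG(t^a)=s\int G(t)\,e^{-\sum_{y\text{ internal}}t_y}\,dt$$

for every $G\ge0$ that vanishes when some internal mark is below $-\ln s$. The three weights satisfy this condition, since a finite perturbed score forces $t_y>-2\Lambda-\eta\ge-\ln s$.

A perturbation in $\Gamma$ changes the sum of the internal marks by at most $(M-1)\eta$. So (3), (5) and Lemma 2 give

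$$\mathbb EX_v=1,\qquad \mathbb EX_v^+\le e^{\vartheta},\qquad\mathbb EX_v^-\ge e^{-M\eta}(2-e^\kappa).$$

In particular,

$$\mathbb E(X_v^+-X_v^-)\le4\vartheta.\tag{6}$$

Next we bound the variance. Each name has at most one candidate with $W_a>0$. Given the children of $v$, the weights of the pairs $(a',a'')$ are therefore independent, and they lie in $[0,B/s]$. Their means are $W_{a'}W_{a''}$, because $\int h=1$ and $S_{v'}+S_{v''}\le\ln s$. Thus

$$\mathbb EX_v^2\le\mathbb EX_{v'}^2\,\mathbb EX_{v''}^2+B/s\le(1+B/s)\,\mathbb EX_{v'}^2\,\mathbb EX_{v''}^2 .$$

At a leaf, $\mathbb EX_i^2\le1+B/s$. It follows that $\mathrm{Var}\,X_{\mathrm{root}}\le e^{2MB/s}-1\le\beta/20$, and

$$\Pr[X_{\mathrm{root}}<1/2]\le\beta/5.\tag{7}$$

Call a name *relevant* if one of its candidates has $W_a^+>0$. Given the children, a pair $(a',a'')$ has positive $W^+$ with probability at most $sW_{a'}^+W_{a''}^+$, by the exponential tail of $T$. So an internal node has at most $se^{2\vartheta}<8s$ relevant names in expectation. A leaf has at most $s$. By Markov's inequality,

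$$\Pr[\text{some node has more than }s'\text{ relevant names}]\le\beta/10.\tag{8}$$

**Step 4: The algorithm.** Work on the grid $(\eta/8)\mathbb Z$. Round the input down to this grid. Store the shifts, the internal marks, the numbers $\ln E_{\mathbf j}$ and all computed scores with error at most $\eta/8$.

1. At each leaf $i$, for each index $j$, keep the integer $z_i$ for which the computed mark lies in $(-1/2,1/2)$, if there is one. Record its score.
2. At each internal node, form all pairs of candidates kept by its children. Keep those whose computed $u_v$ is positive, and record their scores. Return $\bot$ if more than $s'$ are kept.
3. At the root, return the vector $(z_i)$ of the kept candidate with the largest computed value of $S_{\mathrm{root}}-\ln E_{\mathbf j}$. Break ties by name, and return $\bot$ if nothing is kept.

Property 1 is immediate, since the random variables depend on names and not on the integers $z_i$.

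**Step 5: Stability.** Run the algorithm on any input in $x+\Delta$, and follow one candidate. The rounding error in a child's score can be charged to its parent's mark. The computation is therefore the exact recursion of Step 2 at $t^a+\tau$, for some $\tau\in\Gamma$, with a final error of at most $\eta$.

Consequently only relevant names are ever kept. Unless the event in (8) occurs, every root candidate with $W_a^->0$ is kept. The computed objective of any kept root candidate lies between $\ln(sW_a^-/E_{\mathbf j})$ and $\ln(sW_a^+/E_{\mathbf j})$.

If $W_a^->0$, every leaf mark of $a$ stays in $(-1/2,1/2)$ under all perturbations. No other candidate with the same name then has positive $W^+$. Apply Lemma 1 to the root names, summing weights within each name. It produces a candidate that wins for all inputs in $x+\Delta$, except with probability at most

$$\Pr[X_{\mathrm{root}}<1/2]+2\,\mathbb E(X^+_{\mathrm{root}}-X^-_{\mathrm{root}})\le\frac\beta5+8\vartheta\le8w(\Delta)+\frac{2\beta}5 .$$

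Here we used (6), (7) and $184M\eta\le\beta/5$. Adding (8) bounds the failure probability by $8w(\Delta)+\beta/2$.

**Step 6: Polynomially many random variables.** Let $\ell=\lceil\log_2(10M(s')^4/\beta)\rceil$. At each internal node, and once more for the final race, draw a random $\mathbb F_2$-linear map from names to $\{0,1\}^\ell$ and a table of $2^\ell$ independent exponentials. A name reads its variable from the entry to which it is mapped.

Expose the nodes from the leaves upward. The pairs of relevant names at the children of $v$ are determined before the map and table of $v$ are drawn. If the map is injective on those pairs, they receive independent exponentials. No other name at $v$ can be formed on an input in $x+\Delta$. The same holds for the relevant names in the final race.

We can therefore couple this construction with that of Step 3 until there is a collision or the event in (8) occurs. Collisions have total probability at most $M(s')^42^{-\ell}\le\beta/10$.

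Finally, clip all table entries to $[1/A_0,A_0]$, where $A_0=20M2^\ell/\beta$. This changes some entry with probability at most $\beta/10$. The total failure probability is at most $8w(\Delta)+\beta$, which proves property 3.

All scores and stored marks now have $O(\log(M/\beta))$ bits, so $f_0$ and $f$ can be tabulated in polynomial time. Each node processes at most $(s')^2$ pairs. It uses parities, additions, comparisons and lookups in tables of polynomial size. It packs the survivors into $s'$ slots by counting their predecessors. These operations, and the final maximization, have threshold circuits of polynomial size and constant depth (Chandra et al., 1984). There are $L$ levels, which proves property 4. ∎

## C. Proofs of Theorems 2 and 3

Let $n=\lfloor N/2\rfloor$. Define $\xi_i(\mathcal D)=1$ if $z_{2i-1}\le z_{2i}$ lexicographically, and $\xi_i(\mathcal D)=-1$ otherwise. Replacing $k$ examples changes at most $k$ signs.

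**Lemma 3** (From signs to bits). *Let $G$ be a random map from $\{\pm1\}^n$ to bit strings of a fixed length. Suppose that each realization comes with a set $\mathcal G\subset\{\pm1\}^n$ such that, for an independent uniform $\xi$:*

1. *$G$ is constant on the $k$-ball around each point of $\mathcal G$;*
2. *$\Pr_\xi[\xi\in\mathcal G,\ G(\xi)=y]\le2^{-H}$ for every realization and every $y$;*
3. *$\Pr_{G,\xi}[\xi\notin\mathcal G]\le\varepsilon/4$.*

*If $1\le m\le H-2\log_2(2/\varepsilon)$, there are a realization $G$ and an $\mathbb F_2$-linear map $A$ onto $m$-bit strings such that $F(\mathcal D)=AG(\xi(\mathcal D))$ is $(k,\varepsilon)$-stable for all diffuse $P$.*

*Proof.* Fix $G$, and let $\mu$ be the subprobability measure in condition 2. For a uniformly random linear map $A$ into $\{0,1\}^m$, the leftover hash calculation (Impagliazzo et al., 1989) gives

$$\mathbb E_A\big\|A_\#\mu-|\mu|U_m\big\|_1\le\Big(2^m\sum_y\mu(y)^2\Big)^{1/2}\le2^{(m-H)/2}\le\varepsilon/2 .$$

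Averaging over $G$ as well, some fixed pair $(G,A)$ satisfies

$$\Pr[\xi\notin\mathcal G]+\mathrm{TV}(AG(\xi),U_m)\le3\varepsilon/4 .$$

(The map $A$ need not be surjective for this or for the conclusion.)

If ties within pairs were broken by fair coins, the signs would be exactly uniform and independent of the unordered pairs, and hence of $\hat P$. For diffuse $P$, a tie occurs with probability at most $\varepsilon/8$. This adds at most $\varepsilon/8$ to each of the two terms in Definition 1. ∎

In both constructions below, we split the signs into $M$ blocks of length $b=\lfloor n/M\rfloor$ and let $Y\in\mathbb Z^M$ be the vector of block sums. Changing $k$ signs moves $Y$ by at most $2k$ in $\ell_1$. We will have $M\le n$, so $b\ge N/(6M)$.

*Proof of Theorem 3.* Let $M\ge2$ be the largest power of two with $M\ln(2M)\le c_1K$, for a small absolute constant $c_1$. If there is none, the statement is vacuous for large $C$. Then $M\ge cK/\log(2+K)$ and $b\ge1024$.

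Let $\mathsf H$ be the $M\times M$ Hadamard matrix with entries $\pm1$. Let $\lambda$ be a power of two with $96\le\lambda\sqrt{Mb}<192$. Define

$$G(\xi)=R(\lambda\mathsf HY),$$

where $R$ is given by Theorem 4 with $\beta=\varepsilon/8$. Put $\Delta=\{\lambda\mathsf H\delta:\|\delta\|_1\le2k\}$. Let $\mathcal G$ be the set of $\xi$ for which $R$ equals one lattice point on $\lambda\mathsf HY+\Delta$. Condition 1 of Lemma 3 holds by construction.

Given the absolute values of its coordinates, $g$ has independent uniform signs. The maximal inequality for Rademacher sums gives

$$w(\Delta)=2k\lambda\,\mathbb E\|\mathsf H^\top g\|_\infty\le2k\lambda\sqrt{2\ln(2M)}\cdot11\sqrt M\le Ck\sqrt{\frac{M\ln(2M)}N}.$$

For small $c_1$ this is at most $\varepsilon/64$. Condition 3 follows from Theorem 4.

For condition 2, fix $R$ and a lattice point $z$, and put $y=(\lambda\mathsf H)^{-1}z$. If $G(\xi)=z$, then $\|\lambda\mathsf HY-z\|_2\le2\sqrt M$. Hence $\|Y-y\|_2\le2/\lambda\le\sqrt{Mb}/48$, and at least $M/2$ coordinates satisfy $|Y_i-y_i|\le\sqrt b/32$.

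The atoms of $Y_i$ are spaced by $2$ and have mass at most $1/\sqrt b$. Each of these independent events therefore has probability at most $1/32+1/\sqrt b\le1/16$. A union bound over sets of coordinates gives

$$\Pr[G(\xi)=z]\le2^M16^{-M/2}=2^{-M}.$$

Lemma 3 with $H=M$ now yields a stable map $F$ with the stated number of bits.

The comparisons, the sums and the final parities have threshold circuits of constant depth. The rounding has depth $O(\log M)$. A nonvacuous statement requires $1/\varepsilon\le\sqrt N$, so $F$ has size $\mathrm{poly}(N,d)$ and depth $O(\log N)$.

It remains to place this circuit in a Transformer. Let $p_j$ be the one-hot position of token $j$. The first feed-forward block writes $\sigma(z_{j,r}+p_{j,i}-1)$ into a fresh coordinate $(i,r)$ of that token, for $i\le N$ and $r\le d$. This value is $z_{j,r}$ if $i=j$, and zero otherwise.

The next attention head has all scores equal to $1$. Its value matrix copies these coordinates to fresh ones and multiplies them by $N+1$. Every token now holds the whole dataset.

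For an integer $a$, we have $\mathbb 1[a\ge0]=\sigma(a+1)-\sigma(a)$. One feed-forward block therefore evaluates one layer of threshold gates exactly. All remaining value matrices are set to zero. ∎

*Proof of Theorem 2, part 2.* Take $M=\lfloor c_1K\rfloor$. Let $\tau_i$ be $Y_i/(2\sqrt b)$ clipped to $[-1/2,1/2]$. For $a\in\{\pm1\}^M$ put

$$p_\xi(a)=\prod_{i=1}^M\frac{1+a_i\tau_i}2 .$$

Draw independent $\mathrm{Exp}(1)$ variables $E_a$, and let $G(\xi)$ maximize $p_\xi(a)/E_a$. Given $\xi$, the output has law $p_\xi$.

Changing $k$ signs changes each $\ln p_\xi(a)$ by at most $2k/\sqrt b$. By Lemma 1, $G$ is constant on the $k$-ball around $\xi$ except with probability $4k/\sqrt b$. For small $c_1$ this is at most $\varepsilon/8$.

Let $\mathcal G$ consist of the $\xi$ at which this constancy holds and $\langle G(\xi),\tau\rangle\ge M/32$. The variable $V=Y_i^2/b$ has $\mathbb EV=1$ and $\mathbb EV^2\le3$. Since $\min\{V,1\}\ge V-V^2/4$, we get $\mathbb E\tau_i^2\ge1/16$.

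Over the joint randomness, the products $G(\xi)_i\tau_i$ are independent, lie in $[-1/2,1/2]$, and have mean $\mathbb E\tau_i^2$. By Hoeffding's inequality, the correlation requirement fails with probability at most $e^{-M/512}$. This is at most $\varepsilon/8$ in the stated range of $m$.

For a fixed $a$, the products $a_i\tau_i$ have mean zero, so $\Pr_\xi[\langle a,\tau\rangle\ge M/32]\le e^{-M/512}$. Lemma 3 applies with $H=M/512$. ∎

*Proof of Theorem 2, part 1.* Assume $m\ge1$. Let $\rho(\mathcal D)$ be the Hamming distance from $\mathcal D$ to the nearest dataset with a different output, and put $\gamma=\Pr[\rho\le k]$.

Choose a uniformly random subset $T$ of $\{0,1\}^m$, and consider the attack that moves the output into $T$ whenever it can. On average over $T$, it succeeds with probability at least $(1-\gamma)/2+3\gamma/4$. The average density of $T$ is $1/2$. Robustness therefore gives $\gamma/4\le1/10$.

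Put $j=\min\{\rho-1,k\}$. Define a random variable $O$ that equals $F(\mathcal D)$ with probability $j^2/(2k^2)$, and equals $\bot$ otherwise. We bound the mutual information $I(\mathcal D;O)$, in nats, from both sides.

Fix all examples except $z_i$. If $F$ is not constant as $z_i$ varies, then $\rho=1$ throughout, and $O=\bot$. Otherwise $O$ takes at most two values, and $j$ ranges over at most two consecutive integers. If $j$ is constant, $O$ carries no information about $z_i$.

If $j$ takes the values $j_0$ and $j_0+1$, compare with the Bernoulli law of parameter $\bar q=(j_0+1)^2/(2k^2)\le1/2$. Bounding relative entropy by the $\chi^2$ divergence shows that the information about $z_i$ is at most

$$\frac{\big((2j_0+1)/(2k^2)\big)^2}{\bar q(1-\bar q)}\le\frac4{k^2}.$$

The examples are independent, so

$$I(\mathcal D;O)\le\sum_{i=1}^NI(z_i;O\mid z_{-i})\le\frac{4N}{k^2}.$$

For the other direction, let $\mu(y)=\min\{\Pr[F(\mathcal D)=y,\ \rho>k],\,2^{-m}\}$. Its total mass is at least $1-1/10-\gamma\ge1/2$. Also $\mu(y)/2\le\Pr[O=y]\le1/2$ and $\mu(y)/2\le1/4$.

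The function $-p\ln p$ is concave, increases on $[0,1/4]$, and takes equal values at $1/4$ and $1/2$. Each $y$ therefore contributes at least $(\mu(y)/2)(m+1)\ln2$ to the entropy of $O$. The conditional entropy of $O$ given $\mathcal D$ is at most $\ln2$. Hence

$$\Big(\frac{m+1}4-1\Big)\ln2\le\frac{4N}{k^2},$$

which gives $m\le24N/k^2+3$. ∎
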